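# Wrinkles That Do Not Iron Out: Anderson Localization of the Discrete Ricci Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Ricci flow adjusts the edge lengths of a graph until all edges have the same curvature, and its limit has been proposed as the canonical geometry of the graph. We show that this limit can erase the geometry it is meant to reveal. On the flat $L\times L$ torus, perturb the edge weights by independent noise of size $\varepsilon=L^{-a}$. With high probability the flow converges, without surgery, to a unique metric of constant curvature. This metric undergoes a sharp transition at $a=1$. For $a>1$ it is asymptotically flat. For $a<1$ it is Anderson localized: its length is carried by $\varepsilon^{-2+o(1)}$ edges, and almost all vertices collapse to one point. We also prove that the flow concentrates the length on a vanishing fraction of the edges in sparse latent-space networks with clustering and edge noise, whatever the latent space.

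## 1 Introduction

Many graphs are noisy records of an underlying space, and geometric methods aim to recover that space. Ollivier [2] proposed a Ricci flow for discrete spaces, in which positively curved edges shrink and negatively curved edges stretch. It has become a tool of network analysis [4]. Naama, Salamatian and Bronzino [1] advocate running it to convergence with the edge weights held fixed. They regard the resulting constant curvature metric as an "ironed" graph, on which distances can be compared and geometric inference is sound.

This program needs more than convergence: the limit must be related to the geometry of the input. The simplest test is a flat grid whose weights are known up to a tiny error. We find exactly the exponent at which the flow fails this test, and we describe the failure.

Our contributions are as follows.

1. **A sharp threshold for the stability of flat space.** On a torus with $n$ vertices, the limit is asymptotically flat for noise of size $n^{-1/2-\delta}$. For noise of size $n^{-1/2+\delta}$, all but $o(n)$ vertices end up within distance $\exp(-n^{c})$ of one another, although the mean edge length is $1$ (Section 5).
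2. **The size of what survives.** Above the threshold, noise of size $\varepsilon$ confines the length to $n^{o(1)}$ squares of side $\varepsilon^{-1+o(1)}$, and this exponent is optimal. The limiting curvature tends to zero in both phases, so it gives no warning of the collapse (Theorem 5.7).
3. **Concentration in general latent spaces.** In sparse latent-space networks with clustering and edge noise, the length concentrates on $o(n)$ edges and the limiting curvature tends to $-2$ (Section 7). By contrast, regular expanders of girth at least six are stable under perturbations of their weights (Section 6).

## 2 Motivation and background

Rigorous work on the flow has mostly concerned existence and convergence. Bai, Lin, Lu, Wang and Yau [5] constructed a continuous-time version. Li and Münch [6] proved that the discrete-time flow with surgery converges to constant curvature. Limits have been analyzed on cycles [7] and trees [8], and Völlering [9] studied a related eigenproblem for general metrics. Curvature is consistent on dense samples of manifolds [10, 11], and flat tori are stable under Hamilton's flow [12]. These results make it natural to expect a faithful limit. We know of no earlier localization theorem for it.

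We do not use the convergence theorem stated in [1]. Its uniqueness assertion needs additional hypotheses: on the noiseless torus, any constant horizontal length and any constant vertical length form a fixed point.

The mechanism of localization can be described heuristically. Unlike Hamilton's flow, the discrete flow never updates its random walk. A mismatch between the walks at adjacent vertices therefore produces length at every step and acts as a random potential. Its average over a square of side $R$ fluctuates by $\varepsilon/R$, while confining a function to that square costs $R^{-2}$. Fluctuations win beyond the scale $1/\varepsilon$.

For the linear Anderson Hamiltonian in two dimensions, the relevant theory is due to Allez and Chouk [13] and to Chouk and van Zuijlen [14], who showed that the top eigenvalue grows like the logarithm of the box size. Their results do not apply here. The Ricci flow is a minimum of exponentially many non-symmetric operators, and its shortest paths need not be local.

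We borrow several classical devices: policy improvement [18], the Donsker–Varadhan variational argument [16], decomposition into boxes [14, 15], and Agmon weights [17]. The main new step is a reduction of the nonlinear flow to a scalar Schrödinger operator, with an error smaller than the eigenvalue differences between competing regions.

## 3 Definitions

### 3.1 Optimal transport and curvature

Let $G=(V,E,w)$ be a finite connected graph with at least three vertices and positive weights. Put
$$p_x(y)=\frac{w_{xy}}{\sum_z w_{xz}},\qquad M_x=\tfrac12\delta_x+\tfrac12p_x .$$
A length vector $\ell\in[0,\infty)^E$ defines a shortest-path distance $d_\ell$. A *routing* for the edge $xy$ is a nonnegative function $J$ on directed edges with net outflow $M_x-M_y$. The Wasserstein distance is
$$T\ell(xy):=W_{d_\ell}(M_x,M_y)=\min_J\sum_e J(e)\ell(e).\tag{1}$$
The map $T$ is continuous, monotone and positively homogeneous. Since $W_{d_\ell}$ satisfies the triangle inequality, $d_{T\ell}=T\ell$ on edges.

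Let $W^\alpha$ be the same cost with idleness $\alpha\ge\frac12$ in place of $\frac12$. Every coupling then gives mass at least $2\alpha-1$ to the pair $(x,y)$. Removing it shows that $W^\alpha=(2\alpha-1)d_\ell(x,y)+2(1-\alpha)W^{1/2}$, a known identity (see [21]). Hence, when $\ell=d_\ell$ on edges, the Lin–Lu–Yau curvature $\kappa$ of [3] satisfies $T\ell=(1-\kappa/2)\ell$.

### 3.2 Discrete Ricci flow

The flow of [1] is thus the sequence $T^t\ell^0$, rescaled to mean one, with $\ell^0>0$. A *constant curvature metric* is a positive solution of $T\ell=\lambda\ell$. Its curvature is $2(1-\lambda)$.

### 3.3 The noisy torus

Let $\mathbb T=(\mathbb Z/L\mathbb Z)^2$ have nearest-neighbor edges and weights $w_e=1+\varepsilon\xi_e$, where the $\xi_e$ are independent and uniform on $[-1,1]$. Fix $a>0$, $a\neq1$, and put
$$\varepsilon=L^{-a},\qquad \Gamma=\log L,\qquad \sigma^2=\max\{\varepsilon^2\Gamma,\ \varepsilon\sqrt\Gamma/L\}.$$
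For large $L$ the maximum is the first term if $a<1$ and the second if $a>1$. We realize $\xi_e=2\Phi(\gamma_e)-1$, where the $\gamma_e$ are standard Gaussians and $\Phi$ is their distribution function.

In Sections 4 and 5, $L$ is large, and the constants $c,C>0$ depend only on $a$ unless stated otherwise. *With high probability* means with probability $1-o(1)$. *With overwhelming probability* means with probability $1-O(L^{-10})$.

Sums $\sum_{xy}$ run over edges, and unmarked sums run over vertices. We write $\|\cdot\|$ for the $\ell^2$ norm and set
$$\nabla f=f_y-f_x,\qquad \Delta f(x)=\sum_{y\sim x}(f_y-f_x),\qquad Q=I+\tfrac18\Delta,\qquad N(f)=\|\nabla f\|+\sigma\|f\|.$$
Let $\operatorname{osc}f(x)$ be the sum of $|\nabla f|$ over the edges within distance $3$ of $x$. A length vector is a pair of functions $\ell_i(x)=\ell(x,x+e_i)$, $i=1,2$. For pairs, norms and $\operatorname{osc}$ include both components. We always put $j=3-i$.

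A *local field* is a random function $Z(x)$ obtained by applying one function to the variables $\gamma_e$ within distance $2$ of $x$, with $|Z|\le C$ and $\mathbb EZ=0$. By coloring the torus, it splits into boundedly many fields with independent values. Hoeffding's inequality therefore applies to it.

## 4 Discrete Ricci flow on the noisy torus

For $y=x+e_i$, define the mismatch $v_i$ and the drift $b_i$ by
$$\varepsilon v_i(x)=\tfrac12\sum_\pm|p_x(x\pm e_j)-p_y(y\pm e_j)|,\qquad \varepsilon b_i(x)=\tfrac12\big(p_x(x+e_i)-p_x(x-e_i)\big),$$
and put $\partial_ib_i(x)=b_i(y)-b_i(x)$. These functions are bounded and Lipschitz in $\xi$, uniformly in $\varepsilon$. Expanding $p_x$ to first order gives
$$v_i(x)=\mathfrak n(\xi)+O(\varepsilon),\tag{2}$$
where $\mathfrak n$ is a fixed nonzero seminorm in the seven variables on edges touching $x$ or $y$. In particular, $\bar v:=\mathbb Ev_1=\mathbb Ev_2$ tends to a positive constant.

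Consider a routing for $xy$ supported in a bounded window, which we view in $\mathbb Z^2$. Call the lattice lines parallel to $xy$ *rows*. Comparing the means of $M_x$ and $M_y$ shows that the routing has mass at least $1+\varepsilon\partial_ib_i(x)$ on parallel edges. Comparing the masses of the two adjacent rows shows that it has mass at least $\varepsilon v_i(x)$ on perpendicular edges. We call it *efficient* if both bounds are equalities.

**Lemma 4.1.**

(a) *Efficient routings exist. Each lies in the smallest rectangle containing the supports of $M_x$ and $M_y$. Each is within $O(\varepsilon)$ of the routing $J^0$ that puts mass $\frac12$ on $xy$ and $\frac18$ on each of its four nearest translates.*

(b) *For every $C_1$ there are $r,\eta>0$ with the following property. Suppose that $|\ell_k/c_k-1|\le\eta$ within distance $r$ of $x$, for $k=1,2$, where $C_1^{-1}\le c_1/c_2\le C_1$. Then an efficient routing attains the minimum in (1).*

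*Proof.* (a) Balance the two adjacent rows through the perpendicular edges at $x$, and then transport within each row. The resulting net flows on the five edges of $J^0$ are within $O(\varepsilon)$ of $J^0$. They all point forward, so this routing is efficient.

Any efficient routing minimizes total mass. It therefore uses no edge in both directions and follows shortest lattice paths, which stay in the rectangle. Its perpendicular flows are $O(\varepsilon)$, and conservation of mass then determines its parallel flows to within $O(\varepsilon)$.

(b) Any two points of the supports are joined by a path with at most three edges. For $\eta\le\frac12$, geodesics between them consequently stay in a window whose radius $r$ depends only on $C_1$. Take an optimal routing $J$ in this window. Let $X_1,X_2\ge0$ be the excesses of its masses in the two directions over the bounds above.

Hoffman's lemma [19] states that the distance from $z$ to a nonempty polyhedron $\{Bz\le b\}$ is at most $C_B\|(Bz-b)_+\|$, with $C_B$ independent of $b$. So there is an efficient $J'$ with $\|J-J'\|_1\le C_r(X_1+X_2)$. The cost of $J$ exceeds that of $J'$ by at least
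$$c_1X_1+c_2X_2-\eta\max(c_1,c_2)\,C_r(X_1+X_2),$$
which is nonnegative for small $\eta$. ∎

An *efficient matrix* is an $E\times E$ matrix whose row $e$ lists the masses of an efficient routing for $e$. Every such matrix $A$ satisfies $T\le A$. By part (a), $A\ge(1-C\varepsilon)Q$ entrywise, and
$$(A\ell)_i=Q\ell_i+\varepsilon v_i\ell_j+\varepsilon(\partial_ib_i)\ell_i+O(\varepsilon)\operatorname{osc}\ell.\tag{3}$$
Almost surely $v_1,v_2>0$, so all efficient matrices are primitive.

The random terms of (3) are controlled by the next lemma, proved in Appendix A.

**Lemma 4.2.** *Let $Z$ be a local field. With overwhelming probability, every $f:\mathbb T\to\mathbb R$ satisfies*
$$\Big|\sum Zf^2\Big|\le C\sqrt\Gamma\,\|f\|\big(\|\nabla f\|+\|f\|/L\big).$$

By polarization and the definition of $\sigma$, it follows that for all $f,g$,
$$\varepsilon\Big|\sum Zfg\Big|\le C\sigma\big(\|f\|+\|g\|\big)\big(N(f)+N(g)\big).\tag{4}$$

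## 5 Convergence and Localization

Unless another probability is specified, the estimates of this section hold on an event of overwhelming probability, simultaneously for all test functions.

### 5.1 Convergence

**Theorem 5.1.** *The noisy torus has exactly one constant curvature metric $\ell$ of mean one, and the flow converges to it from every positive initial vector. Moreover, $T\ell=A\ell=\lambda\ell$ for an efficient matrix $A$, and the functions $u_i=\log\ell_i$ satisfy $|\nabla u_i|\le C$ and $|u_1-u_2|\le C$.*

*Proof.* By compactness, there is an efficient matrix $A$ with least Perron root $\lambda$. Let $\ell$ be its Perron vector. The row sums give $\lambda=1+O(\varepsilon)$. Each row of $A$ minimizes the $\ell$-cost among efficient routings, since otherwise replacing that row would lower the Perron root. To obtain $T\ell=\lambda\ell$, it remains to verify the hypothesis of Lemma 4.1(b).

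**First step: each $\ell_i$ varies slowly.** From $A\ge(1-C\varepsilon)Q$ we get $\Delta\ell_i\le C\varepsilon\ell_i$, and hence $|\nabla u_i|\le\log5$. Put
$$K(\psi)^2=\sum_i\sum_{xy}(\psi_x^2+\psi_y^2)(\nabla u_i)^2.$$
Grouping terms by edges and using Young's inequality gives
$$\sum_i\sum\psi^2\frac{\Delta\ell_i}{\ell_i}=\sum_i\sum_{xy}\Big[(\psi_x^2+\psi_y^2)(\cosh\nabla u_i-1)+(\psi_x^2-\psi_y^2)\sinh\nabla u_i\Big]\ge cK(\psi)^2-C\|\nabla\psi\|^2.\tag{5}$$
Thus $K(\psi)^2\le C\|\nabla\psi\|^2+C\varepsilon\|\psi\|^2$.

Around any vertex, take $\psi=1$ up to distance $\Gamma$, $\psi=0$ beyond distance $L^{\min(a,1)/4}$, and $\psi$ affine in the logarithm of the distance in between. This gives $K(\psi)^2\le C/\Gamma$. By Cauchy–Schwarz along a path, $u_i$ varies by $O(\Gamma^{-1/8})$ on each ball of radius $\Gamma^{3/4}$.

**Second step: $\ell_1$ and $\ell_2$ are comparable.** Let $m=\ell_1+\ell_2$. By (3), $Qm\ge(1-C\varepsilon)m$. The perpendicular entries of a row of $A$ are nonnegative and sum to $\varepsilon v_i$, and $v_i\ell_i\le CQ\ell_i$. Therefore
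$$\ell_i\ge(1-C\varepsilon)Q\ell_i+c\varepsilon v_im,\qquad\text{and by iteration}\qquad \ell_i\ge c\varepsilon\sum_{t\le1/\varepsilon}Q^t(v_im).$$
By Hoeffding's inequality, $v_i$ has average at least $\bar v/2$ on every ball of radius $\Gamma^{3/4}$. For $t_0=\lceil\Gamma^{3/2}\rceil$, the local limit theorem gives $Q^{t_0}(x,\cdot)\ge c/t_0$ on the ball around $x$. With the first step, this yields $Q^{t_0}(v_im)\ge cm$. Hence $Q^t(v_im)\ge cm$ for $t_0\le t\le1/\varepsilon$, and so $\ell_i\ge cm$. Lemma 4.1(b) now gives $T\ell=\lambda\ell$.

**Third step: attraction.** Put $h_t=\lambda^{-t}T^t\ell^0$. By monotonicity, $h_t\ge c_0\ell$ for some $c_0>0$ depending on $\ell^0$. Since $T\le A$, we have $h_{t+1}=\lambda^{-1}Ah_t-r_t$ with $r_t\ge0$. Pairing with the left Perron vector of $A$ shows that $\sum_t r_t<\infty$. The powers of $\lambda^{-1}A$ converge to a projection onto the line through $\ell$, so $h_t$ converges to a positive multiple of $\ell$. Uniqueness follows. ∎

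### 5.2 Reduction to a Schrödinger operator

Put $\mu=\lambda-1-\varepsilon\bar v$ and $\chi=\frac12(u_1-u_2)$. Define
$$F(f,\zeta)=-\tfrac18\|\nabla f\|^2+\tfrac14\sum_{xy}f_xf_y(\cosh\nabla\zeta-1)+\varepsilon\sum f^2\Big(\frac{v_1e^{-2\zeta}+v_2e^{2\zeta}}2-\bar v\Big).$$
For $f\ge0$, this is convex in $\zeta$. We bound $\mu$ from both sides in terms of $F$.

**Lemma 5.2.** *Suppose that $|\zeta|\le1$, $|\nabla\zeta|\le C\varepsilon\Gamma$ and $|\nabla g|\le\varepsilon/\Gamma$. Let $f_1=e^{g-\zeta}\ell_1$ and $f_2=e^{g+\zeta}\ell_2$. Then*
$$\mu\|f\|^2\le F(f_1,\zeta)+F(f_2,\zeta)+C\varepsilon\|f\|\big(N(f)+\|f\operatorname{osc}\zeta\|\big).$$

*Proof.* Write $f_i=e^{h_i}\ell_i$. Multiply (3), whose left side is $\lambda\ell_i$, by $e^{2h_i}\ell_i$, and sum over $x$ and $i$. The Laplacian contributes
$$\sum e^{2h_i}\ell_i\Delta\ell_i=-\|\nabla f_i\|^2+2\sum_{xy}f_i(x)f_i(y)(\cosh\nabla h_i-1),$$
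where $\cosh\nabla h_i=\cosh\nabla\zeta+O(\varepsilon^2)$. The mismatch contributes $\varepsilon\sum(v_1e^{-2\zeta}+v_2e^{2\zeta})f_1f_2$, which we bound using $2f_1f_2\le f_1^2+f_2^2$. Summation by parts bounds the drift term by $C\varepsilon\|f\|\|\nabla f\|$. For the remainder, use
$$e^g\operatorname{osc}\ell\le C\operatorname{osc}f+C(f_1+f_2)(\operatorname{osc}g+\operatorname{osc}\zeta).\qquad∎$$

Taking $\zeta=g=0$ and applying (4) gives
$$\mu\|\ell\|^2\le-\tfrac1{10}\|\nabla\ell\|^2+C\sigma^2\|\ell\|^2.\tag{6}$$

**Lemma 5.3.** *We have $|\mu|\le C\sigma^2$. For every $\psi\ge0$,*
$$K(\psi)^2+\varepsilon\|\psi\chi\|^2\le CN(\psi)^2,\tag{7}$$
$$\mu\|\psi\|^2\ge F(\psi,\chi)-C\varepsilon\|\psi\|N(\psi).\tag{8}$$

*Proof.* Multiply (3) by $\psi^2/(2\ell_i)$ and sum. By Theorem 5.1, $\|\psi\operatorname{osc}\ell/\ell_i\|\le C(K(\psi)+\|\nabla\psi\|)$. After summing the drift term by parts, we obtain
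$$\mu\|\psi\|^2=\frac1{16}\sum_i\sum\psi^2\frac{\Delta\ell_i}{\ell_i}+\varepsilon\sum\psi^2\Big(\frac{v_1e^{-2\chi}+v_2e^{2\chi}}2-\bar v\Big)+O\Big(\varepsilon\|\psi\|\big(N(\psi)+K(\psi)\big)\Big).\tag{9}$$
Since $\chi$ is bounded, $N(\psi e^{\pm\chi})\le C(N(\psi)+K(\psi))$. By (4), the second term of (9) is at least
$$\varepsilon\bar v\sum\psi^2(\cosh2\chi-1)-C\sigma\|\psi\|\big(N(\psi)+K(\psi)\big).$$
Together with (5), this gives
$$\mu\|\psi\|^2\ge cK(\psi)^2+c\varepsilon\|\psi\chi\|^2-CN(\psi)^2.$$
The choice $\psi=1$ yields $\mu\ge-C\sigma^2$. By (6) we have $\mu\le C\sigma^2$, and (7) follows.

Finally, with $u=\frac12(u_1+u_2)$,
$$\tfrac12\sum_i\big(\psi_x^2e^{\nabla u_i}+\psi_y^2e^{-\nabla u_i}\big)=\big(\psi_x^2e^{\nabla u}+\psi_y^2e^{-\nabla u}\big)\cosh\nabla\chi\ge2\psi_x\psi_y\cosh\nabla\chi.$$
Inserting this and (7) into (9) proves (8). ∎

Assume $a<1$ from here through Lemma 5.6, so that $\sigma^2=\varepsilon^2\Gamma$. The function $\chi$ depends on the whole torus, and we now replace it by a locally determined one.

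Let $\mathcal G$ be the Green function of $4\varepsilon\bar v-\frac14\Delta$ on $\mathbb Z^2$. Plancherel's identity gives $\|\mathcal G\|^2\le C/\varepsilon$ and $\|\nabla\mathcal G\|^2\le C\Gamma$, and we have the standard bound $\mathcal G(x)\le C\varepsilon^{-1}e^{-c\sqrt\varepsilon|x|}$. Cut $\mathcal G$ off at radius $\varepsilon^{-2/3}$ and set $\chi_0=\varepsilon\,\mathcal G*(v_1-v_2)$. Then
$$-\tfrac14\Delta\chi_0+4\varepsilon\bar v\chi_0=\varepsilon(v_1-v_2)+O(\varepsilon^3),\tag{10}$$
and Hoeffding's inequality gives
$$|\chi_0|\le C\sqrt{\varepsilon\Gamma},\qquad|\nabla\chi_0|\le C\varepsilon\Gamma.\tag{11}$$

**Lemma 5.4.** *For all $f$, both $\|\nabla(f\chi_0)\|^2$ and $\|f\operatorname{osc}\chi_0\|^2$ are at most $C\sigma\|f\|N(f)+o(1)\|\nabla f\|^2$.*

*Proof.* Multiply (10) by $f^2\chi_0$, sum, and use the identity
$$\sum_{xy}\nabla\chi_0\,\nabla(f^2\chi_0)=\|\nabla(f\chi_0)\|^2-\sum_{xy}\chi_0(x)\chi_0(y)(\nabla f)^2.$$
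By (4) and (11),
$$\|\nabla(f\chi_0)\|^2\le o(1)\|\nabla f\|^2+C\sigma\|f\|\big(N(f)+\|\nabla(f\chi_0)\|\big).$$
Young's inequality gives the first bound. The second follows from $f_x\nabla\chi_0=\nabla(f\chi_0)-\chi_0(y)\nabla f$, applied to boundedly many translates of $f$. ∎

Define a potential and its Schrödinger form by
$$U(x)=\tfrac18\sum_{y\sim x}(\cosh\nabla\chi_0-1)+\varepsilon\Big(\frac{v_1e^{-2\chi_0}+v_2e^{2\chi_0}}2-\bar v\Big),\qquad\mathcal E(f)=-\tfrac18\|\nabla f\|^2+\sum Uf^2.$$
By (11) and Lemma 5.4, together with (4),
$$0\le\mathcal E(f)-F(f,\chi_0)\le o(1)\|\nabla f\|^2,\qquad\Big|\sum Uf^2\Big|\le\tfrac1{16}\|\nabla f\|^2+C\sigma^2\|f\|^2.\tag{12}$$

Let $\Lambda(B)$ be the maximum of $\mathcal E$ over unit vectors supported in $B$. Suppose that $B$ is $\mathbb T$ or a square of side at least $1/\sigma$. Then (12), with a product of sines as test function, gives $|\Lambda(B)|\le C\sigma^2$. It also shows that a maximizer $\psi\ge0$ satisfies $N(\psi)\le C\sigma$.

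**Lemma 5.5.**

(a) *We have $\mu\ge\Lambda(\mathbb T)-o(\sigma^2)$.*

(b) *For $f$ as in Lemma 5.2 with $\zeta=\chi_0$, we have $\mu\|f\|^2\le\mathcal E(f_1)+\mathcal E(f_2)+o(\sigma^2)\|f\|^2$.*

*Proof.* (a) Let $\psi\ge0$ be the maximizer on $\mathbb T$ and put $\varphi=\chi-\chi_0$. By (7), (11) and Lemma 5.4,
$$\|\psi\varphi\|+\|\psi\chi_0\|\le C\sqrt{\varepsilon\Gamma},\qquad N(\psi\varphi)+N(\psi\chi_0)\le C\sigma.$$
By convexity, $F(\psi,\chi)-F(\psi,\chi_0)$ is at least the directional derivative
$$\tfrac14\sum_{xy}\psi_x\psi_y\sinh(\nabla\chi_0)\nabla\varphi-\varepsilon\sum\psi^2\varphi\,(v_1e^{-2\chi_0}-v_2e^{2\chi_0}).$$
Sum by parts in the first term, replace $\psi_y$ by $\psi_x$, and expand the exponentials using (11). The derivative becomes
$$\sum\psi^2\varphi\Big[-\tfrac14\Delta\chi_0-\varepsilon(v_1-v_2)+2\varepsilon(v_1+v_2)\chi_0\Big]+O\big(\varepsilon^2\Gamma^2\|\psi\varphi\|\big).$$
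By (10), this equals $2\varepsilon\sum(v_1+v_2-2\bar v)(\psi\chi_0)(\psi\varphi)+o(\sigma^2)$, which is $o(\sigma^2)$ by (4). Now apply (8) and (12), noting that $\varepsilon\sigma=o(\sigma^2)$.

(b) Lemmas 5.2 and 5.4 give $\mu\|f\|^2\le\mathcal E(f_1)+\mathcal E(f_2)+C\varepsilon\|f\|N(f)$. Since $\mu\ge-C\sigma^2$, (12) forces $N(f)\le C\sigma\|f\|$. The error is therefore $O(\varepsilon\sigma)\|f\|^2$. ∎

### 5.3 Localization of the metric

We next show that few squares come close to the top eigenvalue. If many did, then in a few squares the noise would be slightly stronger, and these would raise the top eigenvalue.

**Lemma 5.6.** *Fix $0<\delta<1-a$. For every sufficiently large constant $s$, put $R=\lceil s/\sigma\rceil$. There is a deterministic $z$ with $|z|\le C\sigma^2$ such that:*

- *every square $B$ of side $R$ satisfies $\mathbb P(\Lambda(B)>z)\le q:=L^\delta(R/L)^2$;*
- *with high probability, $\Lambda(\mathbb T)\ge z+cs^{-3/2}\sigma^2$.*

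*The constants $c,C$ do not depend on $s$.*

*Proof.* We have $L^{-2}\le q\le\frac12$. Choose $z$ with $\mathbb P(\Lambda(B)>z)\le q\le\mathbb P(\Lambda(B)\ge z)$. Since $|\Lambda(B)|\le C\sigma^2$ with overwhelming probability, $|z|\le C\sigma^2$.

Put $\theta=s^{-3/2}\varepsilon\Gamma$. A prime will mean that every $\gamma_e$ is replaced by $(1+\theta)\gamma_e$, with $\bar v$ and $\mathcal G$ unchanged. Since $|\xi'_e-\xi_e|\le C\theta$, the fields $h_i=(v_i'-v_i)/\theta$ are bounded.

We claim that their common mean $\bar h$ is at least $c$. Averaging the seminorm $\mathfrak n$ over the signs of its arguments gives a homogeneous function that is nondecreasing in each $|\xi_e|$. We always have $|\xi_e'|\ge|\xi_e|$, and $|\xi'_e|\ge(1+c\theta)|\xi_e|$ when $|\gamma_e|\le1$. By (2), $\theta\bar h\ge c\theta-C\varepsilon$. The claim follows because $\theta/\varepsilon\to\infty$.

Next, $\chi_0'-\chi_0=\theta\varepsilon\,\mathcal G*(h_1-h_2)$ obeys the bounds (11) multiplied by $\theta$. Hence
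$$U'-U=\varepsilon\theta\big(\tfrac12(h_1+h_2)+o(1)\big)$$
uniformly. Test $\mathcal E'$ on the maximizer for $\Lambda(B)$, and apply Lemma 4.2 to $h_1+h_2-2\bar h$. As $\sigma\sqrt\Gamma\to0$, we get $\Lambda'(B)\ge\Lambda(B)+c\varepsilon\theta$ with overwhelming probability. Therefore
$$\mathbb P(\Lambda'(B)\ge z+c\varepsilon\theta)\ge q/2,\qquad\varepsilon\theta=s^{-3/2}\sigma^2.$$

Because $\varepsilon^{-2/3}=o(R)$, the variable $\Lambda(B)$ depends only on the $O(R^2)$ Gaussians within distance $R$ of $B$. For fixed $p\ge2$, the density of $\mathcal N(0,(1+\theta)^2)$ relative to $\mathcal N(0,1)$ has $L^p$ norm at most $e^{Cp\theta^2}$. Since $\theta^2R^2\le C\Gamma/s$, Hölder's inequality gives
$$q/2\le L^{Cp/s}\,\mathbb P(\Lambda(B)\ge z+c\varepsilon\theta)^{1-1/p}.$$
Take first $p$ and then $s$ large in terms of $\delta$. The last probability is then at least $qL^{-\delta/2}$. The torus contains $c(L/R)^2$ squares with independent eigenvalues. So, with probability at least $1-\exp(-cL^{\delta/2})$, one of them reaches $z+c\varepsilon\theta$. ∎

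**Theorem 5.7 (main theorem).** *Let $\varepsilon=L^{-a}$ with $a>0$, $a\ne1$. With high probability, the flow on the noisy torus converges from every positive initial vector to the same metric $\ell$ of mean one. Its curvature is constant and equals $-(2\bar v+o(1))\varepsilon$. The following also hold with high probability.*

1. *If $a>1$, then $\max_e|\ell(e)-1|=o(1)$.*
2. *If $a<1$, then for every fixed small $\delta>0$ there is a constant $\beta>0$ such that:*
   - (i) *outside at most $L^\delta$ squares of side $L^{a+\delta}$, every edge has length at most $\exp(-L^\beta)$;*
   - (ii) *some set of $(1-o(1))L^2$ vertices has $d_\ell$-diameter at most $\exp(-L^\beta)$;*
   - (iii) *every set of at most $L^{2a-\delta}$ edges carries a fraction $o(1)$ of the total length.*

*Proof.* Convergence is Theorem 5.1. The curvature is $-2\varepsilon\bar v-2\mu$, and $|\mu|\le C\sigma^2=o(\varepsilon)$.

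**First case: $a>1$.** With $\psi=1$, (7) gives
$$\|\nabla u_i\|^2\le CL^{1-a}\sqrt\Gamma,\qquad L^{-2}\|\chi\|^2\le C\sqrt\Gamma/L.$$
Effective resistances in $\mathbb T$ are $O(\Gamma)$, so $|u_i(x)-u_i(y)|^2\le C\Gamma\|\nabla u_i\|^2=o(1)$ for all $x,y$. Each $u_i$ is thus uniformly close to a constant. The bound on $\chi$ shows that the two constants differ by $o(1)$, and the normalization shows that both are $o(1)$.

**Second case: $a<1$.** Apply Lemma 5.6 with $\delta/2$. Cover $\mathbb T$ by $O((L/R)^2)$ squares $B$ of side $R$ with bounded overlap, carrying $C/R$-Lipschitz functions $\omega_B$ that are supported in $B$ and satisfy $\sum_B\omega_B^2=1$. By Markov's inequality, with high probability at most $L^\delta$ of these squares have $\Lambda(B)>z$. Let $S$ be their union. For every function $f$,
$$\mathcal E(f)=\sum_B\mathcal E(\omega_Bf)+\tfrac18\sum_{xy}f_xf_y\sum_B(\nabla\omega_B)^2\le(z+Cs^{-2}\sigma^2)\|f\|^2+C\sigma^2\|f1_S\|^2.$$
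On the other hand, Lemmas 5.5(a) and 5.6 give $\mu\ge z+(cs^{-3/2}-o(1))\sigma^2$. Fix $s$ so large that $cs^{-3/2}\ge2Cs^{-2}$. Lemma 5.5(b) then yields, for the pair $f$ defined there,
$$\|f\|^2\le Cs^{3/2}\|f1_S\|^2.$$
The choice $g=0$ shows that $S$ is nonempty. Now take $g=(\varepsilon/\Gamma)\operatorname{dist}(\cdot,S)$, with the lattice distance. Then $\|f1_S\|\le C\|\ell\|\le CL^2$, so
$$\ell_i(x)\le C_sL^2\exp\Big(-\frac\varepsilon\Gamma\operatorname{dist}(x,S)\Big).$$
Enlarging the squares of $S$ to side $L^{a+\delta}$ proves (i) for any $\beta<\delta$.

For $\delta<(1-a)/2$, the enlarged squares meet only $o(L)$ horizontal and vertical lines. Consider the vertices lying on none of these lines. Any two are joined by one horizontal and one vertical segment, with at most $2L$ edges in total, all outside the squares. This proves (ii).

Finally, (6) and Lemma 5.3 give $\|\nabla\ell\|\le C\sigma\|\ell\|$. Nash's inequality $\|\ell\|^2\le C\|\ell\|_1(\|\nabla\ell\|+\|\ell\|/L)$ then gives $\|\ell\|\le C\sigma\|\ell\|_1$. By Cauchy–Schwarz, any $k$ edges carry at most a fraction $C\varepsilon\sqrt{k\Gamma}$ of the length. This proves (iii). ∎

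## 6 Validation: why expanders behave differently

In the experiments of [1], the standard deviation of the final lengths is $0.0075$ on a random regular graph, but $1.28$ and $1.53$ on samples of a plane and a cylinder. On a road network the lengths range from $0.0001$ to $7.89$. Those graphs are not covered by Theorem 5.7, and we have run no experiments. We can, however, prove that expansion prevents localization under noise in the weights.

Write $d_x$ for the degree of $x$, and $S_x$ for the mean length of the edges at $x$. An induced subgraph is *pendant* if exactly one edge joins it to the rest of the graph.

**Lemma 6.1.** *Let $G$ have unit weights.*

(a) *We have $T\ell(xy)\le(1-1/d_x-1/d_y)\ell(xy)+\frac12(S_x+S_y)$.*

(b) *Let $H$ be $d$-regular, $d\ge3$, of girth at least $6$, and let $1_H$ be the indicator of its edges. If $H=G$, then $T1_H\ge(2-2/d)1_H$. If $H$ is pendant in $G$, then $T1_H\ge(2-3/(d+1))1_H$.*

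*Proof.* (a) Move the mass on the neighbors of $x$ other than $y$ into $x$. Send mass $1-\frac1{2d_x}-\frac1{2d_y}$ across $xy$, and distribute from $y$. The cost is the stated bound.

(b) For an edge $xy$ of $H$, set $f(x)=1$ and $f(y)=2$. Set $f=0$ on the other $H$-neighbors of $x$, and $f=3$ on those of $y$. By the girth condition, $f$ extends to a $1$-Lipschitz function for $d_{1_H}$. Hence
$$T1_H(xy)\ge M_yf-M_xf=1+\frac{d-2}{2d_x}+\frac{d-2}{2d_y}.\qquad∎$$

If $h\ge0$ is nonzero and $Th\ge\lambda'h$, then $T^t\ell^0\ge c_0(\lambda')^th$ for some $c_0>0$. Any limit $\ell$ of the rescaled flow therefore satisfies $T\ell=\lambda\ell$ with $\lambda\ge\lambda'$.

**Proposition 6.2.** *Let $G$ be $d$-regular, $d\ge3$, of girth at least $6$, and let its simple random walk have spectral gap $\gamma$. For arbitrary weights in $[1-\varepsilon,1+\varepsilon]$ with $\varepsilon\le\frac12$, every limit $\ell$ of the flow satisfies $\|\ell-1\|^2\le C(\varepsilon/\gamma)\|\ell\|^2$, where $C$ is absolute.*

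*Proof.* Put $P\ell(xy)=\frac12(S_x+S_y)$. With these weights, the proof of Lemma 6.1 gives
$$T\ell\le(1+C\varepsilon)\big((1-2/d)\ell+P\ell\big),\qquad\lambda\ge2-2/d-C\varepsilon.$$
Pairing with $\ell$ yields $\langle\ell,(I-P)\ell\rangle\le C\varepsilon\|\ell\|^2$. The symmetric matrix $P$ has the same nonzero spectrum as the lazy random walk, so the left side is at least $\frac\gamma2\|\ell-1\|^2$. ∎

## 7 Use Case: Latent-Space Networks

Let $\Pi$ be a Poisson process on a standard Borel space, with nonatomic intensity $\nu$ of total mass $n$. Join each pair $x,y\in\Pi$ independently with probability $k(x,y)$, where $k$ is symmetric and measurable. The space, $\nu$ and $k$ may all depend on $n$. Let $G_n$ be the largest component, with unit weights. For a fixed $\eta>0$, we assume:

- **Noise:** $k\le1-\eta$.
- **Sparsity:** $\sup_n n^{-1}\,\mathbb E\sum_{x\in\Pi}d_x1\{d_x>D\}\to0$ as $D\to\infty$.
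- **Clustering:** with high probability, at least $\eta n$ vertices of $G_n$ lie in triangles.

The first assumption holds whenever each edge goes unobserved, independently, with probability $\eta$. The latent space may be flat, spherical, hyperbolic, or have no metric at all.

**Lemma 7.1.** *Let $H$ be the incidence graph of a fixed finite projective plane. With high probability, $G_n$ contains a pendant copy of $H$.*

*Proof.* The graph $H$ is connected, bridgeless and bipartite, with $m=2r$ vertices. For $v\in\Pi$, define
$$\iota(z)=\prod_{u\in\Pi}(1-k(z,u)),\qquad\nu_v(dz)=k(v,z)\iota(z)\,\nu(dz),\qquad\tau_v=\iint k\,d\nu_v\,d\nu_v.$$
Call $v$ *good* if $\tau_v\ge c_1$ and the total mass $|\nu_v|$ is at most $C_1$. We first show that, for suitable constants, the expected number of vertices that lie in a triangle but are not good is an arbitrarily small multiple of $n$.

Since $\mathbb E\sum_v|\nu_v|\le\iint k\,d\nu\,d\nu=O(n)$, Markov's inequality handles the condition on $|\nu_v|$. Put $s(z)=\sum_{u\in\Pi\setminus\{z\}}k(z,u)$. Then $\mathbb E\sum_{z\in\Pi}s(z)=O(n)$. By sparsity, the expected number of vertices adjacent to some $z$ with $s(z)>D$ is a small multiple of $n$ when $D$ is large.

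It remains to count triangles $vzz'$ with $s(z),s(z')\le D$ and $\tau_v<c_1$. We use the Mecke formula [22]: the expected sum over tuples of distinct points equals the integral, against the product intensity, of the expectation with those points added. Apply it to $(z,z')$. The condition $s(z)\le D$ forces $\iota(z)\ge e^{-D/\eta}$ before the addition, and likewise for $z'$. Adding two points multiplies $\tau_v$ by at least $\eta^4$. The expected count is therefore at most
$$e^{2D/\eta}\,\mathbb E\sum_v\tau_v1\{\tau_v<c_1\eta^{-4}\}\le e^{2D/\eta}\eta^{-4}c_1n,$$
which is small when $c_1$ is. So, for any $\beta>0$, we can choose the constants such that $G_n$ has at least $\eta n/2$ good vertices with probability at least $1-\beta$, for large $n$.

Now add $m$ labeled points. Let $h(v)$ be the $\nu^{\otimes m}$-integral of the probability that they form $H$ and are joined to the old graph only by an edge from the first point to $v$. Bounding each internal non-edge probability below by $\eta$, and applying Jensen's inequality twice, we get
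$$h(v)\ge\eta^{m^2}\int\prod_{i\le r<i'}k(z_i,z_{i'})\,d\nu_v^{\otimes m}\ge\eta^{m^2}|\nu_v|^m\Big(\frac{\tau_v}{|\nu_v|^2}\Big)^{r^2}.$$
As $|\nu_v|^2\ge\tau_v$, this is bounded below by a positive constant for good $v$.

Let $\mathcal A$ be the event that $G_n$ has more than $m$ vertices and no pendant copy of $H$. On $\mathcal A$, attaching a copy to $G_n$ produces a largest component with exactly one pendant copy, because $H$ has no bridge. The Mecke formula gives
$$\mathbb E\Big[1_{\mathcal A}\sum_{v\in G_n}h(v)\Big]\le m!.$$
Hence $\mathbb P(\mathcal A)\le\beta+O(1/n)$. Since $\beta$ is arbitrary, the lemma follows. ∎

**Theorem 7.2.** *Under the three assumptions, there is a sequence $\delta_n\to0$ such that, with high probability, $G_n$ has a set $E_n$ of at most $\delta_nn$ edges with the following property. For every positive initial vector, the share $\beta_t$ of the length outside $E_n$ at time $t$ satisfies*
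$$\limsup_{\tau\to\infty}\frac1\tau\sum_{t<\tau}\beta_t\le\delta_n.$$
*Every limit $\ell$ of the flow has a share at least $1-\delta_n$ of its length on $E_n$, and satisfies $T\ell=(1-\kappa/2)\ell$ with $-2\le\kappa\le-2+\delta_n$.*

*Proof.* Incidence graphs of projective planes are regular, have girth $6$, and have arbitrarily large degree. By Lemma 7.1 and a diagonal argument, there is $d=d(n)\to\infty$ such that $G_n$ contains a pendant one of degree $d$ with high probability.

Let $E_n$ consist of the edges whose endpoints both have degree above $\sqrt d$. By sparsity, $\mathbb E|E_n|=o(n)$. Summing Lemma 6.1(a) over all edges gives
$$\|T\ell\|_1\le\sum_{xy}\ell(xy)\Big(2-\frac1{d_x}-\frac1{d_y}\Big).$$
Combining this with Lemma 6.1(b),
$$c_0\Big(2-\frac3{d+1}\Big)^\tau\le\|T^\tau\ell^0\|_1\le\|\ell^0\|_1\prod_{t<\tau}\Big(2-\frac{\beta_t}{\sqrt d}\Big).$$
Taking logarithms bounds the limiting average of $\beta_t$ by $4/\sqrt d$. If the flow converges, the same bound holds for its limit, whose eigenvalue lies in $[2-3/(d+1),\,2]$. ∎

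## 8 Conclusion

A graph can have a unique, globally attracting metric of constant curvature that retains almost nothing of its geometry. On the flat torus this happens for polynomially small noise above the scale $n^{-1/2}$. No choice of target space repairs it, since any embedding that preserves the edge lengths sends almost all vertices into one tiny ball.

Our results concern the long-time behavior of the flow with fixed weights. They do not address a small number of iterations, or flows that also update the random walk. We leave open the critical case $a=1$, the threshold in higher dimensions, and whether a single square suffices in Theorem 5.7.

## References

1. S. Naama, K. Salamatian, F. Bronzino. Ironing the graphs: toward a correct geometric analysis of large-scale graphs. arXiv:2407.21609.
2. Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *J. Funct. Anal.* 256 (2009).
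3. Y. Lin, L. Lu, S.-T. Yau. Ricci curvature of graphs. *Tohoku Math. J.* 63 (2011).
4. C.-C. Ni, Y.-Y. Lin, F. Luo, J. Gao. Community detection on networks with Ricci flow. *Sci. Rep.* 9 (2019).
5. S. Bai, Y. Lin, L. Lu, Z. Wang, S.-T. Yau. Ollivier Ricci-flow on weighted graphs. arXiv:2010.01802.
6. R. Li, F. Münch. The convergence and uniqueness of a discrete-time nonlinear Markov chain. arXiv:2407.00314.
7. M. Hehl, F. Münch. Betti number estimates for non-negatively curved graphs. arXiv:2503.11222.
8. S. Bai, S. Liu, X. Lai. The weighted Forman and Lin–Lu–Yau Ricci flow on graphs. arXiv:2601.02673.
9. F. Völlering. Constant curvature metrics for Markov chains. arXiv:1712.02762.
10. P. van der Hoorn, G. Lippner, C. Trugenberger, D. Krioukov. Ollivier curvature of random geometric graphs converges to Ricci curvature of their Riemannian manifolds. arXiv:2009.04306.
11. N. García Trillos, M. Weber. Continuum limits of Ollivier's Ricci curvature on data clouds. arXiv:2307.02378.
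12. C. Guenther, J. Isenberg, D. Knopf. Stability of the Ricci flow at Ricci-flat metrics. *Comm. Anal. Geom.* 10 (2002).
13. R. Allez, K. Chouk. The continuous Anderson Hamiltonian in dimension two. arXiv:1511.02718.
14. K. Chouk, W. van Zuijlen. Asymptotics of the eigenvalues of the Anderson Hamiltonian with white noise potential in two dimensions. arXiv:1907.01352.
15. J. Gärtner, W. König. Moment asymptotics for the continuous parabolic Anderson model. *Ann. Appl. Probab.* 10 (2000).
16. M. Donsker, S. R. S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proc. Natl. Acad. Sci. USA* 72 (1975).
17. S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations.* Princeton, 1982.
18. R. Howard, J. Matheson. Risk-sensitive Markov decision processes. *Management Sci.* 18 (1972).
19. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).
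20. M. Talagrand. A new look at independence. *Ann. Probab.* 24 (1996).
21. S. Liu, Y. Yang. Equivalence of Lin–Lu–Yau curvature and 1/2-Ollivier curvature on weighted graphs. arXiv:2608.05939.
22. G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge, 2017.

## Appendix A: Proof of Lemma 4.2

After splitting $Z$, we may assume that its values are independent, centered and bounded by $1$. Fix an integer $1\le\rho\le L$, and tile $\mathbb T$ by rectangles with sides in $[\rho,2\rho)$. On one rectangle $B$, let $\Delta_B$ be the Laplacian of the rectangular grid graph, and put $\mathsf G=(I-\rho^2\Delta_B)^{-1}$. Define
$$Y=\|\mathsf G^{1/2}Z\,\mathsf G^{1/2}\|_{\rm op}=\sup\Big\{\Big|\sum_BZf^2\Big|:\ \|f\|_B^2+\rho^2\|\nabla f\|_B^2\le1\Big\}.$$

The normalized eigenfunctions of $\mathsf G$ are products of cosines, bounded by $C/\rho$. They are indexed by $k\in\mathbb Z^2\cap[0,2\rho)^2$, with eigenvalues at most $C/(1+|k|^2)$. Hence
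$$\mathsf G_{xx}\le C\Gamma/\rho^2,\qquad\operatorname{tr}\mathsf G^2\le C.$$
In the expansion of $\mathbb E\operatorname{tr}(Z\mathsf G)^4$, only terms with paired indices survive. Using $\mathsf G_{xy}^2\le\mathsf G_{xx}\mathsf G_{yy}$,
$$\mathbb EY^4\le\mathbb E\operatorname{tr}(Z\mathsf G)^4\le\sum_{x,y}\big(2\mathsf G_{xx}\mathsf G_{yy}\mathsf G_{xy}^2+\mathsf G_{xy}^4\big)\le C\Gamma^2/\rho^4.$$
So the median of $Y$ is at most $C\sqrt\Gamma/\rho$.

As a function of $Z$, the variable $Y$ is convex. It is $C/\rho$-Lipschitz, by the Sobolev inequality
$$\|f\|_{\ell^4(B)}^2\le C\rho^{-1}\big(\|f\|_B^2+\rho^2\|\nabla f\|_B^2\big).$$
Talagrand's inequality [20] states that a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ with probability at most $4e^{-t^2/16}$. Thus $Y\le C\sqrt\Gamma/\rho$ with probability at least $1-L^{-13}$.

Take a union bound over all $\rho$ and all tiles, and sum over the tiles. With overwhelming probability,
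$$\Big|\sum Zf^2\Big|\le C\sqrt\Gamma\big(\rho^{-1}\|f\|^2+\rho\|\nabla f\|^2\big)\qquad\text{for all }f\text{ and }\rho.$$
Since $\|\nabla f\|\le\sqrt8\,\|f\|$, the choice $\rho=\min\{L,\lceil\|f\|/\|\nabla f\|\rceil\}$ proves the lemma. ∎
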